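\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf What the discounted ruin probability determines in the dividend problem for a general L\'evy risk process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} \ We ask how much of the solution of de Finetti's dividend problem is fixed by the discounted ruin probability $\psi_\delta$. The surplus is a non-monotone L\'evy process whose large upward jumps have finite mean. We prove that a barrier strategy is optimal whenever $-\psi_\delta'$ is convex. When the sizes of the downward jumps have a continuous non-increasing L\'evy density, this criterion is exact: it holds if and only if every process with the same $\psi_\delta$ has an optimal barrier. We then study the level $b^*$ that Yuen and Yin (2011) obtain from a tilted ruin probability when Lundberg's equation has a positive root. Under their convexity hypothesis and twice differentiability, the barrier at $b^*$ is never optimal if $b^*>0$ and there are upward jumps, contrary to their theorems. Under our criterion, however, $b^*$ is an upper bound for the optimal barrier, and the bound is sharp for densities as above. Under the same criterion their value formula is an upper bound too, with an explicit error estimate above $b^*$.

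\medskip
\noindent{\bf Keywords}\; L\'evy processes $\cdot$ Optimal dividend problem $\cdot$ Barrier strategy $\cdot$ Probability of ruin $\cdot$ Wiener--Hopf factorization $\cdot$ Two-sided jumps

\section{The model and the question}

Let the surplus before dividends be a L\'evy process $X=\{X_t:t\ge0\}$ with triplet $(a,\sigma^2,\Pi)$, equipped with its augmented natural filtration. We write $P_x,E_x$ when $X_0=x$, and drop the index when $x=0$. The Laplace exponent is $\Psi(\lambda)=\log Ee^{\lambda X_1}$, wherever it is defined, and the generator is
$$\Gamma g(x)=\tfrac12\sigma^2g''(x)+ag'(x)+\int[g(x+y)-g(x)-g'(x)y\one_{\{|y|<1\}}]\,\Pi(dy).$$
We call $X$ a \emph{risk process} if its paths are not monotone and $\int_1^\infty y\,\Pi(dy)<\infty$. Without the second condition the expected dividends can be made infinite. Throughout, $X$ is a risk process and the discount rate $\delta>0$ is fixed.

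A strategy $\xi$ is given by its cumulative dividends $L$, an adapted, left-continuous, non-decreasing process with $L_0=0$. Put $U=X-L$ and $\tau^\xi=\inf\{t>0:U_t<0\}$. The strategy is admissible if $L_{t+}-L_t\le\max(U_t,0)$ for $t\le\tau^\xi$. Set
$$V_\xi(x)=E_x\int_{[0,\tau^\xi]}e^{-\delta t}\,dL_{t+},\qquad V_*(x)=\sup_{\xi\ \rm admissible}V_\xi(x).$$
A strategy is \emph{optimal} if $V_\xi(x)=V_*(x)$ for all $x\ge0$. The barrier strategy at $b\ge0$ pays out everything above $b$ and nothing else. Its value is denoted by $V_b$.

Barriers are not always optimal (Azcue and Muler (2005)). For spectrally negative processes, Avram et al.\ (2007) expressed $V_b$ through the scale function. Optimality of a barrier was then proved by Loeffen (2008) for completely monotone L\'evy densities, by Kyprianou et al.\ (2010) for log-convex densities, and by Loeffen and Renaud (2010) for log-convex tails. For spectrally positive processes a barrier is always optimal (Bayraktar et al.\ (2013)). With jumps of both signs, Bo et al.\ (2012) studied the value of barrier strategies, and Noba (2021) solved the different problem in which capital injections prevent ruin. Miao (2026) showed, for renewal models, that among claim laws with non-decreasing hazard only the exponential ones make a barrier optimal for all parameters.

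Yuen and Yin (2011) proposed to solve the two-sided problem by means of a ruin probability. They assume that
\begin{itemize}
\item[(R)] there is $\rho>0$ with $\Psi(\rho)=\delta$.
\end{itemize}
They set $h(x)=e^{\rho x}(1-\tilde\psi(x))$, where $\tilde\psi$ is the ruin probability of the process with exponent $\Psi(\rho+\cdot)-\delta$, and take the value of the barrier at $b$ to be
\begin{equation}\label{YY}
\frac{h(x\wedge b)}{h'(b)}+(x-b)^+ .
\end{equation}
They conclude that the barrier at the largest minimizer $b^*$ of $h'$ is optimal if $h$ is smooth enough and convex beyond $b^*$. Yin et al.\ (2015) build on the same formula. The formula is correct for spectrally negative processes. With upward jumps its derivation breaks down, because the equation $\Gamma V_b=\delta V_b$ on $(0,b)$ involves values above $b$, where $V_b$ is linear and $h$ is not.

The idea of reading dividends off a ruin probability still raises a question, which does not seem to have been asked. The function $h$ depends on $X$ only through $\rho$ and the \emph{ruin function}
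$$\psi_\delta(x)=E_xe^{-\delta\tau},\qquad \tau=\inf\{t\ge0:X_t<0\},\quad x\ge0,$$
and many processes share these data. What do their dividend problems have in common? The answer involves two conditions.
\begin{itemize}
\item[(C)] $\psi_\delta\in C^1(0,\infty)$, and $u=-\psi_\delta'$ is convex on $(0,\infty)$.
\item[(M)] On $(-\infty,0)$ we have $\Pi(dx)=\pi_2(-x)\,dx$, with $\pi_2$ continuous and non-increasing on $(0,\infty)$.
\end{itemize}
We show that (C) makes a barrier optimal (Theorem \ref{T1}), and that under (M) no weaker condition on $\psi_\delta$ does so (Theorem \ref{T2}). Condition (C) covers log-convex $\pi_2$ with arbitrary upward jumps, and also some models with log-concave claims. Next, if $h$ is twice differentiable and convex beyond $b^*>0$, then upward jumps always make the barrier at $b^*$ suboptimal (Theorem \ref{T3}). Finally, under (R), (C) and (M), the positive optimal barriers of the processes sharing $\psi_\delta$ and $\rho$ fill exactly the interval $(0,b^*]$. Under (R) and (C), formula \eqref{YY} with $b=b^*$ is an upper bound for $V_*$, with an explicit error estimate for $x\ge b^*$ (Theorem \ref{T4}).

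The closest earlier argument is that of Kyprianou et al.\ (2010), whose proof for spectrally negative processes passes through the convexity of $u$. That case of Theorem \ref{T1} is essentially theirs. We do not claim that (C) contains the condition of Loeffen and Renaud (2010). Our substitute for the scale function combines the Wiener--Hopf factorization with three known devices. These are the dividends-penalty identity (Gerber et al.\ (2006)), bankruptcy at a finite rate below zero (Albrecher et al.\ (2011)), and excessive functions written as expected suprema (Mordecki (2002), Christensen et al.\ (2013)).

Section 2 collects facts about the ruin function. Section 3 derives the formula that replaces \eqref{YY}. Section 4 states and proves the main results, and Section 5 gives examples.

\section{Three lemmas on the ruin function}

Let $\e$ be an independent exponential time of rate $\delta$, and let $\overline X_t=\sup_{s\le t}X_s$. Under $P$ put
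$$S=\overline X_\e,\qquad I=\overline X_\e-X_\e .$$
We use the Wiener--Hopf factorization in the following form (Bertoin (1996, Chapter VI), Sato (1999, Chapter 9)). The variables $S$ and $I$ are independent, and $I$ has the law of $-\inf_{t\le\e}X_t$, so that $\psi_\delta(x)=P(I>x)$. Moreover $Ee^{-\lambda S}=1/\phi_+(\lambda)$ and $Ee^{-\lambda I}=1/\phi_-(\lambda)$, where
$$\phi_\pm(\lambda)=1+d_\pm\lambda+\int_{(0,\infty)}(1-e^{-\lambda y})\,\mu_\pm(dy),\qquad d_\pm\ge0,\ \mu_\pm\ge0,$$
is the only pair of functions of this form satisfying
\begin{equation}\label{WH}
\delta-\Psi(\lambda)=\delta\,\phi_+(-\lambda)\,\phi_-(\lambda),\qquad \operatorname{Re}\lambda=0 .
\end{equation}
Thus each of $S$ and $I$ has the law of a non-zero subordinator at an exponential time. In particular, each is unbounded and falls in $[0,\eps)$ with positive probability for every $\eps>0$. Also $m:=ES<\infty$, because $E(S-I)^+=EX_\e^+<\infty$.

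For $\theta>0$ and $x\in\mathbb R$ define
$$h_\theta(x)=E[e^{\theta(x-I)};I\le x].$$
This function is in $C^1(0,\infty)$ if and only if $\psi_\delta$ is. In that case $u=-\psi_\delta'$ is the density of $I$ on $(0,\infty)$, an atom at $0$ being allowed, and
\begin{equation}\label{hp}
h_\theta'=\theta h_\theta+u\quad\hbox{on }(0,\infty).
\end{equation}
We then put $h_\theta'(0)=\liminf_{x\downarrow0}h_\theta'(x)$. Since $h_\theta'(x)\to\infty$ as $x\to\infty$, the function $h'_\theta$ has a largest minimizer on $[0,\infty)$.

The first lemma is an identity of Vigon (2002).

\begin{lemma}\label{vigon}
For $x>0$,
$$\delta\mu_-(x,\infty)=E\,\Pi(-\infty,-x-S),\qquad \delta\mu_+(x,\infty)=E\,\Pi(x+I,\infty).$$
Under (M), $\mu_-$ has the continuous non-increasing density $\nu(x)=\delta^{-1}E\pi_2(x+S)$.
\end{lemma}

\begin{proof}
By \eqref{WH}, $\delta\phi_-(\lambda)=(\delta-\Psi(\lambda))Ee^{\lambda S}$ for imaginary $\lambda$. For smooth $g$ with compact support in $(-\infty,0)$, Fourier inversion turns this into
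$$\delta\int g(-y)\,\mu_-(dy)=E\,\Gamma g(S)=E\int g(S+y)\,\Pi(dy).$$
This proves the assertions about $\mu_-$. The one about $\mu_+$ is symmetric.
\end{proof}

\begin{lemma}\label{tilt}
Assume (R).

\noindent(i) The function $e^{\rho x}(1-\tilde\psi(x))$ is a constant multiple of $h_\rho(x)$.

\noindent(ii) $Ee^{sS}$ is finite for $0<s<\rho$, and tends to $\infty$ as $s\uparrow\rho$.

\noindent(iii) There is a variable $Z\ge0$, independent of $(S,I)$, such that $S+Z$ is exponential with rate $\rho$. Thus $EZ=1/\rho-m$. If $\Pi(\ell,\infty)=0$ for some $\ell\ge0$, then $Z\le\ell$.
\end{lemma}

\begin{proof}
(i) Let $T=\inf\{t:X_t<-x\}$. A change of measure gives $\tilde\psi(x)=E[e^{\rho X_T-\delta T};T<\infty]$. As in Alili and Kyprianou (2005), the strong Markov property at $T$ then gives $E[e^{-\rho I};I>x]=\tilde\psi(x)Ee^{-\rho I}$.

(ii) For $0<s<\rho$ we have $\Psi(s)<\delta$ and $Ee^{sS}Ee^{-sI}=\delta/(\delta-\Psi(s))$.

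(iii) By (ii) and monotone convergence, $\phi_+(-\rho)=0$. Hence
$$\frac{\rho\,\phi_+(\lambda)}{\lambda+\rho}=\rho\,\frac{\phi_+(\lambda)-\phi_+(-\rho)}{\lambda+\rho}
=\rho d_++\rho\int_0^\infty e^{-\lambda z}\int_{(z,\infty)}e^{\rho(y-z)}\mu_+(dy)\,dz .$$
This is the Laplace transform of a positive measure, and it equals $1$ at $\lambda=0$. We take that measure as the law of $Z$. The last assertion follows from Lemma \ref{vigon}.
\end{proof}

Constant factors affect neither \eqref{YY} nor $b^*$, so from now on $h=h_\rho$.

The third lemma produces processes with a given ruin function. It is a case of the theory of philanthropy of Vigon (2002). For $\eta=\infty$ see also Hubalek and Kyprianou (2011).

\begin{lemma}\label{family}
Assume (M), and let $0<\theta<\eta\le\infty$. Then
$$\Psi_{\theta,\eta}(\lambda)=\delta-\delta\,\frac{1-\lambda/\theta}{1-\lambda/\eta}\,\phi_-(\lambda)$$
is the exponent of a risk process $X^{\theta,\eta}$ with ruin function $\psi_\delta$, and $\Psi_{\theta,\eta}(\theta)=\delta$. The process $X^{\theta,\infty}$ is spectrally negative, and its L\'evy measure has no atoms. For $\eta<\infty$, the process $X^{\theta,\eta}$ is a compound Poisson process with exponential jump sizes of mean $1/\eta$, minus an independent subordinator.
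\end{lemma}

\begin{proof}
Write
$$\Psi_{\theta,\eta}(\lambda)=-\delta(\phi_-(\lambda)-1)+\delta\Big(\frac1\theta-\frac1\eta\Big)\frac{\lambda\phi_-(\lambda)}{1-\lambda/\eta}.$$
The first term is the exponent of the negative of a subordinator. For $\eta=\infty$, the second term is a spectrally negative exponent, because
$$\lambda\phi_-(\lambda)=\lambda+d_-\lambda^2+\int_0^\infty(e^{-\lambda y}-1+\lambda y)\,(-d\nu(y)).$$
For $\eta<\infty$, put $\nu_\eta(z)=\int_0^\infty e^{-\eta y}\nu(z+y)\,dy$, which decreases to $0$. Then
$$\frac{\lambda\phi_-(\lambda)}{\eta-\lambda}=\phi_-(\eta)\frac{\lambda}{\eta-\lambda}-d_-\lambda-\lambda\int_0^\infty e^{-\lambda z}\nu_\eta(z)\,dz ,$$
which is an exponent of the stated form. By uniqueness in \eqref{WH}, the factors of $X^{\theta,\eta}$ are $(1+\lambda/\theta)/(1+\lambda/\eta)$ and $\phi_-$. So its ruin function is $\psi_\delta$. Neither factor is constant, so its paths are not monotone.
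\end{proof}

We also need the following facts about a spectrally negative risk process (Avram et al.\ (2007), Kuznetsov et al.\ (2012)).
\begin{itemize}
\item[(SN)] Condition (R) holds, and $h$ is a multiple of the $\delta$-scale function. It is log-concave on $(0,\infty)$, and it is in $C^1(0,\infty)$ if $\Pi$ has no atoms. When $h\in C^1(0,\infty)$, the limit $h'(0+)$ exists in $(0,\infty]$, and $V_b$ is given by \eqref{YY} for every $b\ge0$.
\end{itemize}

\section{Barrier strategy}

Fix $b\ge0$. The right-continuous versions of the dividends and of the controlled surplus, continued after ruin, are
$$D_t=(\overline X_t-b)^+,\qquad Y_t=X_t-D_t=\overline X_t\wedge b-(\overline X_t-X_t),$$
with $D_{0-}=0$. We replace ruin by killing at rate $n\ge1$ below zero. Put $O_t=\int_0^t\one_{\{Y_s<0\}}ds$ and
$$V_{b,n}(x)=E_x\int_{[0,\infty)}e^{-\delta t-nO_t}\,dD_t,\qquad x\in\mathbb R .$$
Then $0\le V_{b,n}(x)\le E(x+S-b)^+$, which is at most $m$ for $x\le b$. By right-continuity of $Y$, we have $O_t>0$ exactly when $t$ exceeds the ruin time. Hence
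\begin{equation}\label{down}
V_{b,n}(x)\downarrow V_b(x)\quad\hbox{as }n\to\infty,\qquad x\ge0 .
\end{equation}
For $y,z\in\mathbb R$ define
\begin{gather*}
\beta_{b,n}(y)=\frac n\delta V_{b,n}(-y)\one_{\{y>0\}},\qquad F_{b,n}(z)=E\beta_{b,n}(I-z),\\
f_{b,n}(z)=(z-b)^+-F_{b,n}(z\wedge b).
\end{gather*}
We omit the indices of $\beta,F,f$ when no confusion can arise. Note that $0\le\beta\le nm/\delta$. If $\psi_\delta\in C^1(0,\infty)$, then
\begin{equation}\label{F}
F(z)=\int_0^\infty u(z+y)\beta(y)\,dy,\qquad z\ge0 .
\end{equation}

\begin{theorem}\label{rep}
(i) $V_{b,n}(x)=Ef_{b,n}(x+S)$ for all $x\in\mathbb R$.

\noindent(ii) If $\psi_\delta\in C^1(0,\infty)$, then $b\mapsto V_{b,n}(x)$ is continuous on $[0,\infty)$ for each $x\in\mathbb R$.

\noindent(iii) If in addition (R) holds and $P(I\le b)>0$, then
\begin{gather}
\rho\int_0^\infty h'(b+y)\beta(y)\,dy=1,\label{bal}\\
EV_{b,n}(x+Z)=\rho\int_0^\infty h(x+y)\beta(y)\,dy,\qquad x\le b.\label{mix}
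\end{gather}
\end{theorem}

Thus $h(x)/h'(b)$ needs two corrections: $h$ must be replaced by a mixture of its shifts, and the resulting ratio is the value at $x+Z$.

\begin{proof}
(i) Integrate the identity $1-e^{-nO_t}=\int_0^tn\one_{\{Y_s<0\}}e^{-n(O_t-O_s)}ds$ against $e^{-\delta t}dD_t$, and apply the Markov property at time $s$. This gives
$$E(x+S-b)^+-V_{b,n}(x)=E_x\int_0^\infty e^{-\delta s}n\one_{\{Y_s<0\}}V_{b,n}(Y_s)\,ds=E_x\beta(-Y_\e).$$
Under $P_x$, the variable $Y_\e$ has the law of $(x+S)\wedge b-I$. So the last term equals $EF((x+S)\wedge b)$.

(ii) By Tonelli's theorem,
$$V_{b,n}(x)=E_x\int_0^\infty(\delta+n\one_{\{Y_t<0\}})e^{-\delta t-nO_t}(\overline X_t-b)^+dt .$$
Here $\{Y_t<0\}=\{X_t<0\}\cup\{\overline X_t-X_t>b\}$. The indicator of this event is right-continuous in $b$, and it is continuous at $b$ unless $\overline X_t-X_t=b$. For fixed $b>0$ such times form a Lebesgue null set almost surely, because $P(I=b)=0$. Dominated convergence finishes the argument.

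(iii) For $s>0$, Tonelli's theorem gives
\begin{equation}\label{conv}
\int_{-\infty}^xe^{s(x-z)}F(z)\,dz=\int_0^\infty h_s(x+y)\beta(y)\,dy .
\end{equation}
Together with \eqref{hp} and \eqref{F}, this yields
\begin{equation}\label{lap}
\int_{\mathbb R}e^{-sz}F(z\wedge b)\,dz=\frac{e^{-sb}}s\int_0^\infty h_s'(b+y)\beta(y)\,dy .
\end{equation}
Let $0<s<\rho$. Multiply $E(x+S-b)^+=EF((x+S)\wedge b)+V_{b,n}(x)$ by $e^{-sx}$ and integrate over $\mathbb R$. We obtain
\begin{equation}\label{pre}
1=s\int_0^\infty h_s'(b+y)\beta(y)\,dy+\frac{s^2e^{sb}}{Ee^{sS}}\int_{\mathbb R}e^{-sx}V_{b,n}(x)\,dx .
\end{equation}
Both terms are non-negative, and $h_s'(b+y)\ge se^{sy}P(I\le b)$. So $\int e^{sy}\beta(y)\,dy$ stays bounded as $s\uparrow\rho$. By the definition of $\beta$, the last integral in \eqref{pre} then stays bounded too. Lemma \ref{tilt}(ii) and monotone convergence give \eqref{bal}.

By \eqref{lap}, equation \eqref{bal} says that $\int_{\mathbb R}e^{-\rho z}f(z)\,dz=0$. Since $S+Z$ is exponential, for $x\le b$ we get
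$$EV_{b,n}(x+Z)=\rho\int_x^\infty e^{\rho(x-z)}f(z)\,dz=\rho\int_{-\infty}^xe^{\rho(x-z)}F(z)\,dz .$$
Now \eqref{mix} follows from \eqref{conv}.
\end{proof}

Upward jumps prevent the weight $\beta$ from concentrating at $0$ as $n\to\infty$.

\begin{lemma}\label{spread}
If $\Pi(0,\infty)>0$ and $b>0$, there are $y_0,\kappa_0>0$ such that $\beta_{b,n}\ge\kappa_0$ on $(0,y_0)$ for all $n$.
\end{lemma}

\begin{proof}
Choose $y_0\in(0,b)$ with $q=\Pi(3y_0,\infty)>0$. Call a jump large if it exceeds $3y_0$. Let $A_t$ be the event that $X$, with its large jumps removed, oscillates by less than $y_0$ on $[0,t]$. It is independent of the large jumps, and $P(A_t)\to1$ as $t\downarrow0$.

Start from $y_0$. If $A_t$ occurs and there are more than $b/y_0$ large jumps before $t$, then dividends are paid before ruin. Hence $V_b(y_0)>0$.

Now start from $-y\in(-y_0,0)$, and let $T$ be the time of the first large jump. On $A_T$ we have $Y_T\ge y_0$. Both $Y$ and $D$ are pathwise non-decreasing in the initial capital, so $V_b$ is non-decreasing. Therefore
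$$nV_{b,n}(-y)\ge V_b(y_0)\,nq\int_0^\infty e^{-(q+\delta+n)t}P(A_t)\,dt .$$
The right side is positive for each $n$ and tends to $qV_b(y_0)>0$.
\end{proof}

\section{Main results and proofs}

The first two theorems concern the form of the optimal strategy. They need no exponential moments.

\begin{theorem}\label{T1}
If the risk process $X$ satisfies (C), then $V_*$ is concave on $[0,\infty)$, and the barrier strategy at some level $b_0\le m$ is optimal.
\end{theorem}

\begin{theorem}\label{T2}
Let $X$ satisfy (M), and let $\psi_\delta$ be its ruin function. The following are equivalent.

\noindent(i) Condition (C) holds.

\noindent(ii) Every risk process with ruin function $\psi_\delta$ has an optimal barrier.

\noindent(iii) Every spectrally negative risk process with ruin function $\psi_\delta$ has an optimal barrier.
\end{theorem}

The next two theorems concern the level and the value. Let $V^\circ$ denote the function \eqref{YY} with $b=b^*$. It vanishes on $(-\infty,0)$.

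\begin{theorem}\label{T3}
Assume (R) and $\Pi(0,\infty)>0$. Suppose that $h\in C^1(0,\infty)$ and that $h$ is convex on $(b^*,\infty)$. Then no barrier $b>b^*$ is optimal. If $b^*>0$ and $h''(b^*)$ exists, then the barrier at $b^*$ is not optimal either.
\end{theorem}

\begin{theorem}\label{T4}
Assume (R) and (C).

\noindent(i) Every optimal barrier lies in $[0,b^*]$.

\noindent(ii) For $x\ge0$ we have $V_*(x)\le V^\circ(x)\le EV_{b^*}(x+Z)$. In particular,
$$V^\circ(x)-EZ\le V_{b^*}(x)\le V_*(x)\le V^\circ(x),\qquad x\ge b^* .$$

\noindent(iii) If (M) also holds, then every $c\in(0,b^*]$ is an optimal barrier for some risk process with the same $\psi_\delta$ and $\rho$, and hence the same $h$.
\end{theorem}

By Lemma \ref{tilt}, the error bound $EZ$ equals $1/\rho-m$. If the upward jumps are at most $\ell$, it is at most $\ell$ for every discount rate.

We prepare the proofs with four lemmas.

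\begin{lemma}[Verification]\label{ver}
Let $w:\mathbb R\to[0,\infty)$ be non-decreasing, with $w(x)-x^+$ bounded. Let $g$ be a bounded Borel function that vanishes on $(-\infty,0]$. Suppose that
$$v(x)=Ew(x+S)-Eg(I-x-S)$$
is non-negative on $\mathbb R$, and that $v(x)-x$ is non-decreasing on $[0,\infty)$. Then $V_*(x)\le v(x+)$ for $x\ge0$.
\end{lemma}

\begin{proof}
Average $w(\cdot+s)$, $g(\cdot-s)$ and $v(\cdot+s)$ over $s$ with a smooth probability density supported in $(0,\eps)$. This preserves the hypotheses, and the averaged $v$ is at most $v(\cdot+\eps)$ on $[0,\infty)$. So we may assume that $w$ and $g$ are smooth with bounded derivatives.

Let $Q(x)=Ew(x+S)=E_xw(\overline X_\e)$. Then
$$Q(x)\ge E_x\Big[w\Big(\sup_{t\le s\le\e}X_s\Big);\e>t\Big]=e^{-\delta t}E_xQ(X_t).$$
Thus $e^{-\delta t}Q(X_t)$ is a supermartingale. By It\^o's formula, the continuous function $(\Gamma-\delta)Q$ is non-positive. The function $G(x)=Eg(I-x-S)=E_xg(-X_\e)$ satisfies the resolvent equation $(\Gamma-\delta)G(x)=-\delta g(-x)$. Hence $(\Gamma-\delta)v\le0$ and $v'\ge1$ on $[0,\infty)$.

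Take an admissible strategy, and let $L^c$ be the continuous part of $L$. It\^o's formula gives
\begin{align*}
e^{-\delta t}v(U_{t+})={}&v(x)+M_t+\int_0^te^{-\delta s}(\Gamma-\delta)v(U_s)\,ds\\
&-\int_0^te^{-\delta s}v'(U_s)\,dL^c_s-\sum_{0\le s\le t}e^{-\delta s}[v(U_s)-v(U_{s+})],
\end{align*}
where $M$ is a local martingale with $M_0=0$. Up to and including time $\tau^\xi$, every lump sum leaves $U_{s+}\ge0$. Since $v\ge0$, it follows that
$$\int_{[0,t\wedge\tau^\xi]}e^{-\delta s}dL_{s+}\le v(x)+M_{t\wedge\tau^\xi}.$$
The right side is a non-negative local martingale, so its mean is at most $v(x)$. Let $t\to\infty$.
\end{proof}

Call a level $b\ge0$ \emph{$n$-fitted} if $z\mapsto z+F_{b,n}(z)$ attains its minimum over $[0,\infty)$ at $z=b$.

\begin{lemma}\label{fit}
Assume (C).

\noindent(i) For every $n$ there is an $n$-fitted level.

\noindent(ii) If $b$ is $n$-fitted, then $b\le m$, and on $[0,\infty)$ the function $V_{b,n}$ is concave and dominates $V_*$.

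\noindent(iii) If $b_n$ is $n$-fitted and $b_n\to b_0$ along a subsequence, then $V_*=V_{b_0}$, and $V_*$ is concave.
\end{lemma}

\begin{proof}
Being convex, non-negative and integrable, $u$ decreases to $0$. By \eqref{F}, $F_{b,n}$ is continuous and convex on $[0,\infty)$, with
$$F_{b,n}'(z)=\int_0^\infty u'(z+y)\beta_{b,n}(y)\,dy .$$
At $z=0$ this is a right derivative, possibly equal to $-\infty$.

(i) Put $\Lambda(b)=F_{b,n}'(b)$. The function $u'$ is monotone, hence continuous almost everywhere, and it is integrable away from $0$. By Theorem \ref{rep}(ii) and dominated convergence, $\Lambda$ is continuous on $(0,\infty)$. Also $|\Lambda(b)|\le nm\,u(b)/\delta\to0$ as $b\to\infty$. If $\Lambda(b)=-1$ for some $b>0$, then that $b$ is $n$-fitted. Otherwise $\Lambda>-1$ on $(0,\infty)$. Fatou's lemma then gives $-\Lambda(0)\le1$, so $0$ is $n$-fitted.

(ii) On $[0,b]$ the function $f=-F$ is concave with slope at least $1$. Beyond $b$, the function $f$ continues with slope $1$. Since $S\ge0$, Theorem \ref{rep}(i) shows that $V_{b,n}$ is continuous and concave on $[0,\infty)$, with slope at least $1$. In particular $b\le V_{b,n}(b)\le m$. The function
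$$w(z)=f(z)+F(z)=[z+F(z)-b-F(b)]\one_{\{z>b\}}$$
is non-negative and non-decreasing, and $V_{b,n}(x)=Ew(x+S)-E\beta(I-x-S)$. Lemma \ref{ver} gives $V_*\le V_{b,n}$.

(iii) For $n\ge k$ we have $V_*\le V_{b_n,n}\le V_{b_n,k}$. Let $n\to\infty$ along the subsequence, using Theorem \ref{rep}(ii), and then let $k\to\infty$, using \eqref{down}. This gives
$$V_*\le\liminf V_{b_n,n}\le\limsup V_{b_n,n}\le V_{b_0}\le V_* .$$
So $V_*=V_{b_0}$, and this function is a limit of concave functions.
\end{proof}

Under (C) we write $u'$ and $h''$ for right derivatives.

\begin{lemma}\label{shape}
Assume (R) and (C). Then $h$ is log-concave on $(0,\infty)$, and $e^{-\rho x}h''(x)$ is non-decreasing with a finite positive limit. Moreover $h''\le0$ on $(0,b^*)$ and $h''>0$ on $(b^*,\infty)$.
\end{lemma}

\begin{proof}
By \eqref{hp}, $h'/h=\rho+u/h$ is non-increasing, and $h''=\rho h'+u'$. Hence $d(e^{-\rho x}h'')=e^{-\rho x}du'\ge0$, and $e^{-\rho x}h''(x)\to\rho^2Ee^{-\rho I}$. The last assertion follows because $b^*$ is the largest minimizer of $h'$.
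\end{proof}

\begin{lemma}\label{nec}
Let $X$ be spectrally negative with $h\in C^1(0,\infty)$. An optimal barrier $b$ minimizes $h'(c)$ and maximizes $h(c)/h'(c)-c$ over $c\ge0$.
\end{lemma}

\begin{proof}
We use (SN) and the inequality $V_b(x)\ge V_c(x)$. Large $x$ gives the second assertion. For the first, it suffices to take $c>0$. If $b>0$, use $x\in(0,b\wedge c)$. If $b=0$ and $h(0)>0$, use $x=0$. If $b=0=h(0)$, the inequality reads $x\ge h(x)/h'(c)$ for $x<c$. Divide by $x$ and let $x\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T1}]
By Lemma \ref{fit}(i) and (ii), there are $n$-fitted levels $b_n\in[0,m]$. Apply part (iii) to a convergent subsequence.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T2}]
Theorem \ref{T1} shows that (i) implies (ii), and (ii) contains (iii). Assume (iii). We show that the optimal barrier of $X^{\theta,\infty}$ must pass through every positive level as $\theta$ varies, and that it cannot sit at a point where $u$ is strictly concave.

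Apply (SN) to $X^{\theta,\infty}$, whose function $h$ is $h_\theta$. It shows that $\psi_\delta\in C^1(0,\infty)$, that $u(0):=u(0+)\le\infty$ exists, and that $u/h_\theta$ is non-increasing. Since $I$ is unbounded, $u>0$ on $(0,\infty)$. Also $u(0)>0$. This follows from the same monotonicity if $h_\theta(0)>0$, and from $u(0)=h_\theta'(0+)$ otherwise.

Suppose that $u$ is not convex. Then, for small $\eps>0$, the function $u(x)+\eps x^2$ rises above one of its chords over an interval in $(0,\infty)$. At a point $x_0>0$ where the excess is largest, there is $p\in\mathbb R$ with
\begin{equation}\label{touch}
u(x)\le u(x_0)+p(x-x_0)-\eps(x-x_0)^2\quad\hbox{for $x$ near }x_0 .
\end{equation}

We claim that $x_0$ minimizes no $h_\theta'$. If it did, then $G(x)=\int_{x_0}^x[h_\theta'(y)-h_\theta'(x_0)]\,dy$ would be non-decreasing. By \eqref{hp} and \eqref{touch}, with $p_1=p+\theta h_\theta'(x_0)$,
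$$G'(x)-\theta G(x)\le p_1(x-x_0)-\eps(x-x_0)^2\quad\hbox{for $x$ near }x_0 .$$
The left side is non-negative for $x<x_0$, so $p_1<0$. Then $(e^{-\theta x}G)'<0$ just to the right of $x_0$, and so $G<0$ there. This contradiction proves the claim.

Let $B(\theta)$ be the set of levels that both minimize $h_\theta'(c)$ and maximize $h_\theta(c)/h_\theta'(c)-c$ over $c\ge0$. It is non-empty by (iii) and Lemma \ref{nec}. So the sets
$$\Theta_-=\{\theta:B(\theta)\cap[0,x_0]\ne\emptyset\},\qquad\Theta_+=\{\theta:B(\theta)\cap[x_0,\infty)\ne\emptyset\}$$
cover $(0,\infty)$.

Both sets are closed in $(0,\infty)$. Indeed, $h_\theta(x)$ and $h_\theta'(x)\in(0,\infty]$ are jointly continuous for $\theta>0$, $x\ge0$, and $h_\theta'(x)\to\infty$ as $x\to\infty$, locally uniformly in $\theta$.

They are disjoint. Indeed, if $b_1\le x_0\le b_2$ with $b_1,b_2\in B(\theta)$, then $h_\theta(b_2)-h_\theta(b_1)=(b_2-b_1)\min h_\theta'$. So $x_0$ would minimize $h_\theta'$.

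Neither set is empty. Choose $x_1$ with $u(x_1)<\min_{[0,x_0]}u$. For small $\theta$, \eqref{hp} gives $h_\theta'(x_1)<\min_{[0,x_0]}h_\theta'$, so $\theta\in\Theta_+$. For large $\theta$ and all $x\ge x_0$,
$$h_\theta'(x)\ge\theta e^{\theta x_0/2}h_\theta(x_0/2)>h_\theta'(x_0/2),$$
because $h_\theta(x_0/2)\ge P(I\le x_0/2)>0$. So large $\theta$ lie in $\Theta_-$.

This contradicts the connectedness of $(0,\infty)$. Hence $u$ is convex.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T3}]
Let $b\ge b^*$ and $b>0$. It suffices to find $x\in[0,b)$ with $b-x+V_b(x)>V_b(b)$, since the barrier strategy started at $b$ is then improved by first paying $b-x$. By Theorem \ref{rep}(i),
\begin{equation}\label{gain}
b-x+V_{b,n}(x)-V_{b,n}(b)=E[\chi_n(x+S);x+S<b],
\end{equation}
where $\chi_n(z)=b-z+F(b)-F(z)$. Multiply the term $b-z$ by the left side of \eqref{bal}, and use \eqref{F} with $u=h'-\rho h$. For $0\le z<b$ this gives $\chi_n(z)=\int_0^\infty J(z,y)\beta(y)\,dy$, where
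$$J(z,y)=h'(b+y)-h'(z+y)+\rho\int_z^b[h'(b+y)-h'(s+y)]\,ds .$$
If $z+y\ge b^*$, then $J(z,y)\ge h'(b+y)-h'(z+y)\ge0$. Take $y_0,\kappa_0$ from Lemma \ref{spread}.

Suppose first that $b>b^*$. Then $\chi_n\ge0$ on $[b^*,b)$. Since $h'(b)>h'(b^*)$, there is $\eps\in(0,y_0)$ with $b^*+2\eps<b$ and $h'(b^*+2\eps)<h'(b)$. On $[b^*,b^*+\eps]$ we have
$$\chi_n\ge\kappa_0\eps\,[h'(b)-h'(b^*+2\eps)].$$
As $P(S<\eps)>0$, the quantity \eqref{gain} at $x=b^*$ has a positive lower bound independent of $n$. Let $n\to\infty$.

Suppose now that $b=b^*>0$ and that $h''(b)$ exists. Then $h''(b)=0$, so $\omega(t):=\max_{|s|\le t}h'(b+s)-h'(b)=o(t)$. For $0<y<t$ we have $J(b-t,y)\ge-(1+\rho t)\omega(t)$. Also $\int\beta\le1/(\rho h'(b))$ by \eqref{bal}. Hence, for small $t>0$ and all $n$,
\begin{align*}
\chi_n(b-t)&\ge\kappa_0\int_t^{y_0}[h'(b+y)-h'(b+y-t)]\,dy-\frac{(1+\rho t)\omega(t)}{\rho h'(b)}\\
&=\kappa_0[h'(b+y_0)-h'(b)]\,t+o(t).
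\end{align*}
The coefficient of $t$ is positive, because $b^*$ is the largest minimizer. So there are $\kappa_1>0$ and $\eps\in(0,b)$ with $\chi_n(b-t)\ge\kappa_1t$ for $0<t\le\eps$ and all $n$. At $x=b-\eps$, the quantity \eqref{gain} is then at least $\kappa_1E(\eps-S)^+>0$. Let $n\to\infty$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T4}]
(i) If there are upward jumps, use Lemma \ref{shape} and Theorem \ref{T3}. Otherwise use Lemma \ref{nec}.

(ii) Put $\gamma=1/(\rho h'(b^*))$ and
$$w(z)=[z-b^*+\gamma u(z)-\gamma u(b^*)]\one_{\{z>b^*\}}.$$
For $z>b^*$ we have $w'(z)\ge1+\gamma u'(b^*+)=\gamma h''(b^*+)\ge0$, so $w$ is non-negative and non-decreasing. The density of $I-S-Z$ is
$$r(x)=\rho E[e^{\rho(x-I)};I>x]=\rho e^{\rho x}Ee^{-\rho I}-\rho h(x).$$
We claim that
\begin{equation}\label{Vo}
V^\circ(x)=Ew(x+S+Z)-\gamma r(x),\qquad x\in\mathbb R .
\end{equation}
For $x\ge b^*$ we have $r(x)=Eu(x+S+Z)$. So the right side equals $x-b^*+1/\rho-\gamma u(b^*)$, which is $V^\circ(x)$ by \eqref{hp}. For $x\le b^*$ the right side has the form $Ce^{\rho x}+h(x)/h'(b^*)$, and its value at $b^*$ forces $C=0$. This proves \eqref{Vo}.

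It follows that $v(x)=\eps^{-1}\int_0^\eps V^\circ(x+s)\,ds$ has the form required in Lemma \ref{ver}, with the two functions
$$z\mapsto\frac1\eps\int_0^\eps Ew(z+Z+s)\,ds,\qquad y\mapsto\frac\gamma\eps P(0<y-Z<\eps).$$
Moreover $V^\circ\ge0$, and $V^\circ(x)-x$ is non-decreasing on $[0,\infty)$. Applying the lemma and letting $\eps\downarrow0$ gives $V_*\le V^\circ$.

We turn to the second inequality, and write $b=b^*$. If $P(I\le b)=0$, then $b=0$ and $V^\circ(x)=x\le V_0(x)$, so there is nothing to prove. Otherwise let $0\le x\le b$. Log-concavity of $h$ gives, for $y>0$,
$$\frac{h(x+y)}{h'(b+y)}=\frac{h(x+y)}{h(b+y)}\cdot\frac{h(b+y)}{h'(b+y)}\ge\frac{h(x)}{h'(b)} .$$
By \eqref{bal} and \eqref{mix}, $EV_{b,n}(x+Z)\ge V^\circ(x)$, and we let $n\to\infty$. Beyond $b$ both sides grow with slope $1$, and $EV_b(x+Z)=V_b(x)+EZ$ there.

(iii) If $h''(c)\ge0$, then $h'$ is constant on $[c,b^*]$ by Lemma \ref{shape}. For the process $X^{\rho,\infty}$ we then have $V_c=V^\circ$ by (SN), and this is optimal by (ii).

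Suppose that $h''(c)<0$. For $b>0$ and $\eta>\rho$ put
$$K(b,\eta)=\int_0^\infty h''(b+y)e^{-\eta y}dy .$$
By Lemma \ref{shape}, $K$ is finite and continuous, $K(c,\eta)\to\infty$ as $\eta\downarrow\rho$, and $\eta K(c,\eta)\to h''(c)$ as $\eta\to\infty$. Fix $\eta$ with $K(c,\eta)=0$. The function $e^{-\rho x}h''(x)$ is non-decreasing, and it is not constant on $(c,\infty)$. Hence $e^{-\rho b}K(b,\eta)$ has the strict sign of $b-c$ for $b\ne c$.

Consider $X^{\rho,\eta}$. Its exponent is finite on $[0,\eta)$ and tends to $\infty$ at $\eta$. So $\Psi_{\rho,\eta}=\delta+n$ has a root $\rho_n\in(\rho,\eta)$, and $\rho_n\uparrow\eta$. Started at $-y<0$, the process can enter $[0,\infty)$ only by a jump, at a time $T$ say. Its position at $T$ is exponential with rate $\eta$ and independent of $T$. Optional stopping of the exponential martingale with parameter $\rho_n$ gives
$$E_{-y}e^{-(\delta+n)T}=(1-\rho_n/\eta)e^{-\rho_ny}.$$
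So for this process $\beta_{b,n}(y)=C_{b,n}e^{-\rho_ny}$ on $(0,\infty)$, with a constant $C_{b,n}$. By \eqref{bal} and $h''=\rho h'+u'$, for $b>0$,
$$1+F_{b,n}'(b)=\int_0^\infty h''(b+y)\beta_{b,n}(y)\,dy=C_{b,n}K(b,\rho_n).$$
Thus every zero of $K(\cdot,\rho_n)$ is $n$-fitted. Since $K(\cdot,\eta)$ changes sign at $c$, for large $n$ there are such zeros $b_n$ with $b_n\to c$. By Lemma \ref{fit}(iii), the barrier at $c$ is optimal for $X^{\rho,\eta}$.
\end{proof}

\section{Examples}

\noindent{\bf Example 5.1.} (Log-convex claims.) Let the downward jumps of a risk process have a log-convex density $\pi_2$. Then (M) holds, and the density $\nu$ of Lemma \ref{vigon} is log-convex, being a mixture of log-convex functions. The law of $I$ is the potential measure of the killed subordinator with exponent $\phi_-$. A possibly killed subordinator with a log-convex L\'evy density has a convex potential density on $(0,\infty)$; see Kyprianou et al.\ (2010, Corollary 2.5 and the proof of Theorem 2.6, arXiv numbering). So (C) holds. Yin et al.\ (2015) argue in the same way for the undiscounted ruin probability.

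By Theorem \ref{T1} a barrier is optimal, as conjectured at the end of Yuen and Yin (2011). In their completely monotone setting $u$ is also smooth, by Rogers (1983). If (R) holds in that setting and there are upward jumps, Theorems \ref{T3} and \ref{T4} show that the barrier at $b^*$ is optimal if and only if $b^*=0$. \hfill$\Box$

\medskip
\noindent{\bf Example 5.2.} (Erlang claims and exponential gains.) Let $\delta=12$ and
$$\Psi(\lambda)=\lambda^2+36\Big(\frac3{3-\lambda}-1\Big)+16\Big(\frac9{(3+\lambda)^2}-1\Big).$$
The claims are Erlang of order $2$, so their density and their tail are both strictly log-concave. Equation \eqref{WH} holds with
$$\phi_+(\lambda)=\frac13\Big(\lambda+7-\frac{12}{\lambda+3}\Big),\qquad
\phi_-(\lambda)=\frac14\Big(\lambda+7-\frac3{\lambda+3}-\frac{18}{(\lambda+3)^2}\Big).$$
Inverting $1/\phi_-(\lambda)=4(\lambda+3)^2/[(\lambda+1)(\lambda+6)^2]$ gives
$$u(x)=\tfrac4{25}\big[4e^{-x}+(21-45x)e^{-6x}\big],\qquad u''(x)=\tfrac{16}{25}e^{-6x}\big[e^{5x}-81(5x-4)\big].$$
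Since $e^t\ge e^5(t-4)$ and $e^5>81$, we have $u''>0$. So a barrier is optimal. Here $\rho=1$, $EZ=2/9$ and $h''(0+)=-24$. Thus $b^*>0$, and every optimal barrier is strictly below $b^*$. \hfill$\Box$

\medskip
\noindent{\bf Example 5.3.} (The gap in closed form.) For $\phi_-(\lambda)=1+\lambda/R$ with $R>\rho$, the process $X^{\rho,\eta}$ with $\eta<\infty$ is the dual model with exponential gains. Here $h$ is a multiple of $e^{\rho x}-e^{-Rx}$, and $b^*=2(\rho+R)^{-1}\log(R/\rho)$. Solving $K(c,\eta)=0$ in the proof of Theorem \ref{T4}(iii) gives the optimal barrier
$$b^*-\frac1{\rho+R}\log\frac{\eta+R}{\eta-\rho},$$
whenever this number is positive. This recovers the level known from Avanzi et al.\ (2007). \hfill$\Box$

\medskip
\noindent{\bf Example 5.4.} (Same ruin function, different form of strategy.) Take the Cram\'er--Lundberg process with premium rate $7/2$ and $\pi_2(x)=(1+x)e^{-x}$, and let $\delta=9/4$. Then (M) holds. The rational equation $\Psi(\lambda)=\delta$ has the roots $\rho=1$, $-1/2$ and $-9/7$, and $u$ is a positive multiple of
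$$49e^{-x/2}-16e^{-9x/7}.$$
Since $h''=h+u+u'>0$, the scale function is convex, and the barrier at $0$ is optimal by Loeffen (2008). But $u''(0+)<0$. By Theorem \ref{T2}, another spectrally negative process has exactly the same ruin function and no optimal barrier. \hfill$\Box$

\medskip
\noindent{\bf Remark.} Example 5.4 shows that (C) is not necessary for an individual process to have an optimal barrier. Under (M), it is the exact condition for $\psi_\delta$ alone to guarantee one. Assumption (M) is used only to construct the processes of Lemma \ref{family}. We have not characterized the ruin functions that guarantee an optimal barrier when (M) fails. \hfill$\Box$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Albrecher, H., Gerber, H.U., Shiu, E.S.W. (2011). The optimal dividend barrier in the Gamma--Omega model. \emph{Eur. Actuar. J.} 1, 43--55.

Alili, L., Kyprianou, A.E. (2005). Some remarks on first passage of L\'evy processes, the American put and pasting principles. \emph{Ann. Appl. Probab.} 15, 2062--2080.

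Avanzi, B., Gerber, H.U., Shiu, E.S.W. (2007). Optimal dividends in the dual model. \emph{Insurance Math. Econom.} 41, 111--123.

Avram, F., Palmowski, Z., Pistorius, M.R. (2007). On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17, 156--180.

Azcue, P., Muler, N. (2005). Optimal reinsurance and dividend distribution policies in the Cram\'er--Lundberg model. \emph{Math. Finance} 15, 261--308.

Bayraktar, E., Kyprianou, A.E., Yamazaki, K. (2013). On optimal dividends in the dual model. \emph{ASTIN Bull.} 43, 359--372.

Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

Bo, L., Song, R., Tang, D., Wang, Y., Yang, X. (2012). L\'evy risk model with two-sided jumps and a barrier dividend strategy. \emph{Insurance Math. Econom.} 50, 280--291. Erratum: 52 (2013), 124--125.

Christensen, S., Salminen, P., Ta, B.Q. (2013). Optimal stopping of strong Markov processes. \emph{Stochastic Process. Appl.} 123, 1138--1159.

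Gerber, H.U., Lin, X.S., Yang, H. (2006). A note on the dividends-penalty identity and the optimal dividend barrier. \emph{ASTIN Bull.} 36, 489--503.

Hubalek, F., Kyprianou, A.E. (2011). Old and new examples of scale functions for spectrally negative L\'evy processes. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}. Birkh\"auser.

Kuznetsov, A., Kyprianou, A.E., Rivero, V. (2012). The theory of scale functions for spectrally negative L\'evy processes. In \emph{L\'evy Matters II}, 97--186. Springer.

Kyprianou, A.E., Rivero, V., Song, R. (2010). Convexity and smoothness of scale functions and de Finetti's control problem. \emph{J. Theoret. Probab.} 23, 547--564. arXiv:0801.1951.

Loeffen, R.L. (2008). On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative L\'evy processes. \emph{Ann. Appl. Probab.} 18, 1669--1680.

Loeffen, R.L., Renaud, J.-F. (2010). De Finetti's optimal dividends problem with an affine penalty function at ruin. \emph{Insurance Math. Econom.} 46, 98--108.

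Miao, L. (2026). When are dividend barriers optimal? A distributional characterization in renewal risk models. arXiv:2611.00827.

Mordecki, E. (2002). Optimal stopping and perpetual options for L\'evy processes. \emph{Finance Stoch.} 6, 473--493.

Noba, K. (2021). On the optimality of double barrier strategies for L\'evy processes. \emph{Stochastic Process. Appl.} 131, 73--102.

Rogers, L.C.G. (1983). Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proc. London Math. Soc.} 47, 177--191.

Sato, K. (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press.

Vigon, V. (2002). \emph{Simplifiez vos L\'evy en titillant la factorisation de Wiener--Hopf}. PhD thesis, INSA de Rouen.

Yin, C., Yuen, K.C., Shen, Y. (2015). Convexity of ruin probability and optimal dividend strategies for a general L\'evy process. \emph{The Scientific World Journal}. arXiv:1101.0449.

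Yuen, K.C., Yin, C. (2011). On optimality of the barrier strategy for a general L\'evy risk process. \emph{Math. Comput. Modelling} 53, 1700--1707. arXiv:1101.0447.

\endgroup
\end{document}
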